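\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amssymb,amsmath}
\usepackage{algorithm,algcompatible}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{definition}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{\LARGE \bf Exponential Population Thresholds for\\
Linearly-Solvable Multi-Team Road Traffic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The multi-team routing game with the log-population tax has a linearly-solvable mean-field limit. We ask how many drivers are needed before the finite game becomes easy as well, with empty counts in the tax rounded up to one. For an invertible tax matrix, bounded travel costs and degrees, a uniform nominal policy and a common uniform start, a population exponential in the horizon suffices. We show that such a population is also necessary, in two senses. If the matrix is not diagonal, no bounded tax that ignores the travel costs can sustain the mean-field policy in all instances with subexponentially many drivers. If the teams influence each other along a cycle, finding any well-supported approximate Nash equilibrium is PPAD-hard, even at exponential populations and with a constant error per step. If large travel costs are allowed, ordinary approximate equilibria are PPAD-hard too, for populations exceeding any fixed polynomial. For that problem the cycle is the only obstruction: with a positive diagonal and no cycle, a modified linear algorithm needs only polynomially many drivers.
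\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A congestion toll is useful only if drivers can work out how to respond to it. This is the main argument for the log-population tax, which charges a driver by the logarithm of the share of vehicles leaving an intersection on her link. For one population, \cite{tanaka2018,tanaka2019} showed that the mean-field limit of the resulting game is a linearly-solvable Markov decision process \cite{todorov}. Pedram and Tanaka \cite{pedram} extended this to $L$ teams with different travel costs, whose taxes are coupled by an $L\times L$ matrix $A$. For invertible $A$, one backward recursion gives a policy $Q^*$ whose equilibrium error vanishes as the team size $N$ grows. They give no rate. This leaves open whether the computational advantage exists at any realistic $N$.

Mean-field approximations can be accurate very early. In the routing model of \cite{cabannes}, a few tens of players suffice on the Pigou and Braess networks. The closest negative result is due to Yardim, Goldman and He \cite{yardim}, who construct a Lipschitz mean-field game that needs exponentially many players in the horizon. Their example relies on dynamics that depend on the population. Without that dependence they prove a polynomial bound for Lipschitz rewards. In \cite{pedram} the dynamics do not depend on the population, but the tax is not Lipschitz, so neither result applies.

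Equilibria of large games can also be hard to compute. PPAD-hardness is known for general mean-field games \cite{yardim} and for multi-class Wardrop equilibria with class-specific affine delays \cite{klimm}. In both cases the infinite-population problem is itself hard, and the reduction designs the interaction. Lower bounds for finite anonymous games \cite{chen,liu} give each player her own payoff table. In our setting the interaction is prescribed, the number of teams is fixed, and the limit problem is easy.

We show that passing from one team to several changes the required population from polynomial to exponential. The outcome is governed by the \textit{interaction graph} of $A$, which has an arc $m\to l$ whenever $l\ne m$ and $a_{lm}\neq0$. Suppose $A$ is invertible with a positive diagonal, and let $T$ be the horizon.
\begin{itemize}
\item If the graph has no arcs, $Q^*$ is an approximate equilibrium for polynomial $N$, whatever the travel costs.
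\item If it has an arc, $Q^*$ can require $N=e^{\Omega(T)}$, even with four nodes and costs in $[0,1]$. Changing to another bounded tax that ignores the costs does not help. If the graph is acyclic, a different linear algorithm restores the polynomial bound.
\item If it has a cycle, no polynomial-time algorithm restores that bound unless PPAD is tractable. For well-supported equilibria, which include the exact ones, hardness holds with costs in $[0,1]$ and $N=e^{\Omega(T)}$. This matches the population at which $Q^*$ starts to work, up to the constant in the exponent.
\end{itemize}
The last statement is our main result. It covers the two positive definite matrices simulated in \cite{pedram}, as well as matrices arbitrarily close to the identity.

Section~\ref{sec:form} defines the finite game. Section~\ref{sec:main} presents the upper and lower bounds. Section~\ref{sec:num} evaluates one of them at parameters taken from \cite{pedram}, and Section~\ref{sec:conc} lists what remains open. The longer proofs are in the Appendix.

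%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Formulation}
\label{sec:form}
We use the model of \cite{pedram} with teams of equal size. The traffic graph is $(\mathcal V,\mathcal E)$, and $\mathcal V(i)\neq\emptyset$ is the set of successors of node $i$. There are $L$ teams of $N\ge3$ drivers each. Decisions are made at times $t=0,\dots,T-1$.

\subsection{Routing policy}
Driver $n$ of team $l$ starts at a node drawn from $P_{l,0}$. At time $t$ she moves from $i$ to $j\in\mathcal V(i)$ with probability $Q^{ij}_{n,l,t}$. Policies are chosen in advance, and different drivers move independently. If a whole team uses one policy $Q_l$, we write $P^i_{l,t}$ for the probability that a member is at $i$ at time $t$.

\subsection{Cost functions}
Let $K^i_{m,t}$ count the drivers of team $m$ at node $i$, and let $K^{ij}_{m,t}$ count those among them who move to $j$. A driver of team $l$ making this move pays a travel cost $C^{ij}_{l,t}$ and the tax
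\begin{equation}
\label{tax}
\sum_{m=1}^L a_{lm}\Big(\ell(K^{ij}_{m,t})-\ell(K^{i}_{m,t})-\log R^{ij}_t\Big),
\end{equation}
where $\ell(K)=\log\max\{K,1\}$ and $R>0$ is the nominal policy. We write $\alpha=\|A\|_\infty=\max_l\sum_m|a_{lm}|$.

In \cite{pedram} the first two terms read $\log(K^{ij}_{m,t}/K^i_{m,t})$, with $\log(0/0)=0$. That expression is infinite when $K^{ij}_{m,t}=0<K^i_{m,t}$. For $m\ne l$ this can happen with positive probability at every $N$, so some truncation is needed. Formula (\ref{tax}) agrees with the original wherever the original is finite.

We call an instance \textit{regular} if all out-degrees are at most three, $R^{ij}_t=1/|\mathcal V(i)|$, and all teams start from the uniform distribution on one common set of nodes. In a regular instance the tax of one step is at most $\alpha\log N$ in absolute value, and it is zero at a node with one successor. Our lower bounds use only regular instances. In these, the positivity hypothesis of \cite[Lemma~1]{pedram} holds on every reachable link.

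\subsection{Equilibria}
Fix a driver and the policies of all the others. The \textit{cost} of a path of length $T$ is the expected sum of her travel costs and taxes if she follows it. Its \textit{excess} is its cost minus the least cost of a path with the same first node.

\begin{definition}
A policy profile is an $\epsilon$-Nash equilibrium ($\epsilon$-NE) if the path of every driver has expected excess at most $\epsilon$. It is an $\epsilon$-well-supported Nash equilibrium ($\epsilon$-WSNE) if every path that a driver follows with positive probability has excess at most $\epsilon$.
\end{definition}

By dynamic programming, the expected excess is exactly the gain from a best response. Thus $\epsilon$-NE is the notion in \cite[Definition~2]{pedram}. An exact equilibrium is a $0$-WSNE, and an $\epsilon$-WSNE is an $\epsilon$-NE. Members of a team need not use the same policy.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
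\section{Main Results}
\label{sec:main}
For a cost array $D$, the linear recursion of \cite{todorov} is
\[
\psi^i_T=1,\qquad \psi^i_t=\sum_jR^{ij}_te^{-D^{ij}_t}\psi^j_{t+1}.
\]
Let $\mathcal S(D)$ be the policy $Q^{ij}_t=R^{ij}_te^{-D^{ij}_t}\psi^j_{t+1}/\psi^i_t$. Along every path $(i_0,\dots,i_T)$, telescoping gives
\begin{equation}
\label{equalizer}
\sum_{t=0}^{T-1}\Big(D_t^{i_ti_{t+1}}+\log\frac{Q_t^{i_ti_{t+1}}}{R_t^{i_ti_{t+1}}}\Big)=-\log\psi_0^{i_0}.
\end{equation}
The output of \cite[Algorithm~1]{pedram} is
\begin{equation}
\label{qstar}
Q^*_m=\mathcal S\Big(\sum\nolimits_l(A^{-1})_{ml}\,C_l\Big).
\end{equation}
To see this, substitute $\log\psi^i_{m,t}=\sum_l(A^{-1})_{ml}(a_{ll}+\lambda^i_{l,t})$ in that algorithm.

\subsection{A sufficient population}
We first quantify the convergence of the expected tax. Let $g(p)=\E\,\ell(\Bin(N,p))$.

\begin{lemma}
\label{lem:bin}
Let $0<P,Q\le1$. Then
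\begin{equation}
\label{cross}
|g(PQ)-g(P)-\log Q|\le\frac{3}{NPQ}.
\end{equation}
If $Y\sim\Bin(N-1,P)$ and, given $Y$, $X\sim\Bin(Y,Q)$, then
\begin{equation}
\label{own}
0\le\E\log\frac{1+X}{1+Y}-\log Q\le\frac1{NPQ}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bin}.
\end{proof}

Inequality (\ref{own}) controls the term of (\ref{tax}) that comes from a driver's own team, and (\ref{cross}) controls the other terms.

\begin{theorem}
\label{thm:upper}
Let $A$ be invertible, and let the initial distributions have a common support. Let $p_{\min}$ be the least positive value of $P^{i*}_{m,t}Q^{ij*}_{m,t}$. Then $Q^*$ is an $\epsilon$-WSNE for
\[
\epsilon=\frac{6\alpha T}{Np_{\min}}.
\]
In a regular instance with costs in $[0,1]$, this is at most $6\alpha T|\mathcal V|e^{c_1T}/N$, where $c_1=\log3+2\|A^{-1}\|_\infty$.
\end{theorem}
\begin{proof}
Suppose each expected tax is replaced by $\sum_ma_{lm}\log(Q^{ij*}_{m,t}/R^{ij}_t)$. By (\ref{equalizer}) and (\ref{qstar}), all paths from a given start then have the same cost. By Lemma~\ref{lem:bin}, the replacement changes the cost of a path by at most $3\alpha T/(Np_{\min})$. This proves the first claim.

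For the second, the arrays in (\ref{qstar}) are bounded by $\|A^{-1}\|_\infty$. By (\ref{equalizer}), every path from the common support has probability at least $|\mathcal V|^{-1}3^{-T}e^{-2\|A^{-1}\|_\infty T}$.
\end{proof}

\subsection{A lower bound for every tax}
The next result shows that the factor $1/p_{\min}$ is caused neither by the truncation nor by the form of (\ref{tax}). A \textit{cost-oblivious tax with bound $B$} charges each driver a total amount in $[-B,B]$. The amount is a possibly random function of the paths of all drivers. The function may depend on all data of the instance except the travel costs.

\begin{theorem}
\label{thm:info}
Let $A$ be invertible with $a_{lm}\ne0$ for some $l\neq m$. Let $\theta=1/(4\alpha)$ and $0<\kappa\le1$. For every $T$ there are two regular instances on four nodes, differing only in their costs, with costs in $[0,1]$ and $p_{\min}\ge e^{-(1+\kappa)\theta T}/3$, such that the following holds. If a cost-oblivious tax with bound $B$ makes $Q^*$ an $\epsilon$-NE in each of them, then
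\begin{equation}
\label{info}
3\epsilon\ \ge\ \kappa|a_{lm}|\theta T-4BNe^{-\theta T}.
\end{equation}
\end{theorem}
\begin{proof}
We use Le Cam's two-point method \cite{tsybakov}. Relabel the teams so that $(l,m)=(1,2)$. All drivers start at one origin, with links to nodes $1,2,3$. Each of these has only a loop, so a driver chooses one of three roads.

In instance $\sigma\in\{1,2\}$, let $D_\sigma$ equal $(1+\kappa)\theta$ per step on road $\sigma$, $\theta$ per step on road $3-\sigma$, and $0$ on road $3$. Give each team $r$ the costs $C_r=\frac12+a_{r2}D_\sigma\in[0,1]$. Adding a constant to $D$ does not change $\mathcal S(D)$. By (\ref{qstar}), every team except team $2$ therefore chooses its road uniformly. Team $2$ chooses roads $\sigma$, $3-\sigma$, $3$ in the proportions $e^{-(1+\kappa)\theta T}:e^{-\theta T}:1$. This gives the bound on $p_{\min}$.

Fix a driver of team $1$. In both instances, all of team $2$ takes road $3$ with probability at least $1-2Ne^{-\theta T}$. Given that event, the paths of the other drivers have the same law in both instances. So her expected tax on any one road differs between the instances by at most $4BNe^{-\theta T}$.

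Let $\Delta_\sigma$ be her cost of road $1$ minus her cost of road $2$. Travel costs contribute $a_{12}\kappa\theta T$ to $\Delta_1$ and the opposite amount to $\Delta_2$. Hence
\[
|\Delta_1-\Delta_2|\ge2\kappa|a_{12}|\theta T-8BNe^{-\theta T}.
\]
She takes each road with probability $1/3$, so $|\Delta_\sigma|\le3\epsilon$. This gives (\ref{info}).
\end{proof}

On this network the tax (\ref{tax}) has bound $B=\alpha\log N$. For fixed $\kappa<1$ and large $T$, the error of $Q^*$ is therefore $\Omega(T)$ for all $N\le p_{\min}^{-(1-\kappa)}$. Thus the exponent of $p_{\min}$ in the population required by Theorem~\ref{thm:upper} is optimal.

\subsection{Acyclic interactions}
Theorem~\ref{thm:info} concerns one particular policy. When the interaction graph is acyclic, a different policy does much better. Number the teams so that $A$ is lower triangular. Algorithm~\ref{alg} then charges each team the true expected tax caused by the earlier teams.

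\begin{algorithm}
\caption{Policy Computation for Acyclic Interactions}
\label{alg}
\begin{algorithmic}[1]
\FOR{$l=1,\dots,L$}
\STATE $D_l:=\big(C_l+\sum_{m<l}a_{lm}F_m\big)/a_{ll}$
\STATE $Q_l:=\mathcal S(D_l)$, with induced distributions $P_l$
\STATE $F^{ij}_{l,t}:=g(P^i_{l,t}Q^{ij}_{l,t})-g(P^i_{l,t})-\log R^{ij}_t$
\ENDFOR
\STATE \textbf{return} $Q_1,\dots,Q_L$
\end{algorithmic}
\end{algorithm}

The algorithm takes $O(LT|\mathcal E|(N+L))$ arithmetic operations, exponentials and logarithms. For diagonal $A$ it returns $Q^*$.

\begin{theorem}
\label{thm:acyclic}
Let $A$ have a positive diagonal and an acyclic interaction graph. For arbitrary travel costs and initial distributions, Algorithm~\ref{alg} returns an $\epsilon$-NE with $\epsilon=T|\mathcal E|\max_la_{ll}/N$.
\end{theorem}
\begin{proof}
Fix a driver of team $l$. Let $e^{ij}_t$ be the middle expression of (\ref{own}) for $P=P^i_{l,t}$ and $Q=Q^{ij}_{l,t}$. By (\ref{equalizer}), a path from a possible start $i_0$ costs
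\[
-a_{ll}\log\psi^{i_0}_0+a_{ll}\sum\nolimits_te_t^{i_ti_{t+1}}.
\]
Since $e^{ij}_t\ge0$, its excess is at most the second term. The expected excess is thus at most $a_{ll}\sum P^i_{l,t}Q^{ij}_{l,t}e^{ij}_t$, summed over times and reachable links. By (\ref{own}), each summand is at most $1/N$.
\end{proof}

The error on a link is inversely proportional to the flow of the team being counted. For a driver's own team, this cancels against the probability that she uses the link. For another team there is no such cancellation.

\subsection{Cyclic interactions}
Once there is a cycle, no efficient method gives a guarantee like Theorem~\ref{thm:acyclic}, unless every problem in PPAD can be solved in polynomial time.

\begin{theorem}
\label{thm:hard}
Fix a rational matrix $A$ whose interaction graph has a directed cycle. There is $c>0$, depending only on $A$, with the following property. For every fixed $q\ge1$, both problems below are PPAD-hard on regular instances with $N\ge(|\mathcal V|T)^q$, even if $N$ is written in unary.
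\begin{itemize}
\item[(a)] Find a $1$-NE, when the travel costs are nonnegative integers of size $O(NT\log N)$.
\item[(b)] Find a $cT$-WSNE, when the travel costs lie in $[0,1]$ and $N\ge e^{cT}$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

Part (a) and Theorem~\ref{thm:acyclic} divide the rational matrices with positive diagonal into a hard class and an easy class. Part (b) should be compared with Theorem~\ref{thm:upper}. For invertible $A$, the policy $Q^*$ solves problem (b) as soon as $N\ge6\alpha|\mathcal V|e^{c_1T}/c$. Unless PPAD is tractable, no polynomial-time algorithm can lower this requirement to $N\ge|\mathcal V|^{O(1)}e^{o(T)}$.

The idea is as follows. The limit tax depends only on turning ratios, which is why a backward recursion suffices. Now let two teams meet at a node and leave it by different links. By (\ref{tax}), a driver of team $l$ then pays $-a_{lm}\ell(K^i_{m,t})$, plus a constant. This depends on how many drivers of team $m$ have \textit{arrived}, so it carries information forward in time. We use such crossings as the wires of a circuit. A crossing can affect both teams, and the main work is to make one direction dominate all the way around the cycle, even when $A$ is symmetric.

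%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Numerical Illustration}
\label{sec:num}
We evaluate the bounds for $T=50$, $a_{11}=a_{22}=0.06$ and $a_{12}=a_{21}=0.04$. These values are used in \cite{pedram} on a grid, whereas we use the three roads of Theorem~\ref{thm:info} with $\kappa=1$. Here $\theta=2.5$. The costs per step are $(0.7,0.6,0.5)$ for team $1$ and $(0.8,0.65,0.5)$ for team $2$. The second instance is the mirror image of this one.

The policy $Q^*$ splits team $1$ evenly. In the limit, its longer trips are paid for by subsidies that reflect shares of about $e^{-250}$ and $e^{-125}$ of team $2$. No realistic population can tell these two shares apart. Indeed, (\ref{info}) gives
\[
\epsilon\ge\tfrac13\big(5-0.4\,e^{-125}N\log N\big)>1.66
\]
for every $N\le10^{50}$. If the off-diagonal entries are set to zero, Theorem~\ref{thm:acyclic} gives $\epsilon\le18/N$ for the corresponding policy $Q^*$. Then $1800$ drivers per team already give $\epsilon\le0.01$.

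%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and Future Work}
\label{sec:conc}
With cross-team terms in the tax, the linearly-solvable policy can need a population exponential in the horizon. One-way interactions can be handled by solving the teams in order. Cyclic interactions make the finite game PPAD-hard, although its limit remains easy for invertible $A$. An operator who wants a worst-case guarantee of computability should therefore choose a triangular tax matrix.

Theorem~\ref{thm:hard}(a) uses costs that grow with $N$, and Theorem~\ref{thm:hard}(b) concerns well-supported equilibria. We do not know whether an $\epsilon$-NE can be found efficiently for cyclic $A$ when the costs are bounded and $N$ is a large polynomial. Theorem~\ref{thm:info} shows only that $Q^*$ need not be one. The best constant $c$, and the complexity on planar grids, are also open.

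%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\subsection{Proof of Lemma \ref{lem:bin}}
\label{app:bin}
We use Jensen's inequality and the standard identity
\begin{equation}
\label{inv}
\E\frac1{1+\Bin(n,p)}=\frac{1-(1-p)^{n+1}}{(n+1)p}\le\frac1{(n+1)p}.
\end{equation}
For integers $K\ge0$ we have
\[
\log(1+K)-\frac2{1+K}\le\ell(K)\le\log(1+K).
\]
For $K\sim\Bin(N,p)$, the mean of $\log(1+K)$ lies between $-\log\E\frac1{1+K}\ge\log(Np)$ and $\log(1+Np)$. Therefore
\[
-\frac2{Np}\le g(p)-\log(Np)\le\frac1{Np}.
\]
Taking $p=PQ$ and $p=P$ gives (\ref{cross}).

Applying (\ref{inv}) conditionally on $Y$ gives $\E\frac{1+Y}{1+X}\le1/Q$, and hence the lower bound in (\ref{own}). The upper bound follows from
\[
\E\frac{1+X}{Q(1+Y)}=1+\frac{1-Q}{Q}\,\E\frac1{1+Y}\le1+\frac1{NPQ}.
\]

\subsection{Proof of Theorem \ref{thm:hard}}
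\label{app:hard}
We reduce from \textsc{Pure-Circuit} \cite{pure}. An instance has a set $U$ of $\nu$ variables and a set of gates, each on distinct variables. Every variable is an output of exactly one gate and an input of exactly one gate. A solution is a map $x:U\to\{0,1,\bot\}$ that satisfies every gate:
\begin{itemize}
\item NOT (one input) and NOR (two inputs) have one output. It must be $1$ if all inputs are $0$, and $0$ if some input is $1$.
\item PURIFY has one input and two outputs. At least one output must be in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs must equal it.
\end{itemize}
Finding a solution is PPAD-complete \cite[Corollary~2.3]{pure}. As in the reductions to games in \cite{pure}, gates will be represented by thresholds in binary choices.

We prove (a) and (b) together, on a layered graph with horizon $T_0$. For (b), the costs are scaled into $[0,1]$ at the end.

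\subsubsection{Parameters}
Relabel the teams so that the cycle is $1\to2\to\dots\to k\to1$, where $k\ge2$. Team indices on the cycle are taken modulo $k$. Put $b_r=a_{r,r-1}\ne0$ and $\beta=\min_r|b_r|$. In this proof, replace $\alpha$ by $\max\{\alpha,1\}$, and write $H=\log N$.

In case (a), let $\rho$ be an integer between $10^6\alpha k\nu H/\beta$ and twice that value, and put
\[
G=1,\qquad\delta=2k\nu/(\beta\rho).
\]
In case (b), put
\[
\rho=\lceil200\alpha/\beta\rceil,\qquad G=H/20,\qquad\delta=0.
\]
In both cases, set $w_r=\rho^{k+1-r}$ for $1\le r\le k$, and
\[
w_0=w_k=\rho,\qquad T_0=6w_1,\qquad B=\alpha T_0H.
\]
Let $M$ be an integer in $[(LN+3)B,(LN+4)B]$ in case (a), and in $[5B,6B]$ in case (b).

The number $w_1$, and the size and horizon of the final graph, will be bounded by a polynomial in $\nu H$ that depends only on $A$. We may assume $\nu$ is large, by taking disjoint copies of the circuit. So $N=\nu^{q'}$, for a large enough constant $q'$, satisfies
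\[
N\ge(k\nu w_1)^{20}\quad\text{and}\quad N\ge(|\mathcal V|T)^q.
\]
In both cases we then have $H\ge20$, $\rho\ge200$, and
\begin{equation}
\label{params}
1\le G\le\frac H{20},\quad\ \rho\ge\frac{10\alpha H}{\beta G},\quad\ \delta H\le2\cdot10^{-6}.
\end{equation}

\subsubsection{The graph}
The layers are $0,\dots,T_0$. A \textit{lane} is a directed path with one node in each of the layers $1,\dots,T_0$. There is one \textit{idle lane}. For every $r\le k$ and $u\in U$ there is a \textit{unit} $(r,u)$, which belongs to team $r$. It has $w_1$ start nodes in layer $0$, a \textit{main lane} and a \textit{bypass lane}. Each start node has three links, to the first nodes of these two lanes and of the idle lane.

The units of team $1$ are modified. In layers $1,\dots,2w_1$, their main lane is replaced by $w_1$ disjoint \textit{branches}, one for each start node. The branches merge in layer $2w_1+1$. Thus every start node of every unit has one \textit{main route} and one \textit{bypass route}.

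All teams start uniformly on all $k\nu w_1$ start nodes. Nodes of the last layer get a loop, which is never used.

Each unit has one or two \textit{input units}, a sign $s$ and a threshold $\xi$.
\begin{itemize}
\item For $r\ge2$, the input of $(r,u)$ is $(r-1,u)$, with $s=1$ and $\xi=5$.
\item The inputs of $(1,v)$ are the units $(k,u)$, where $u$ is an input of the gate with output $v$. For NOT and NOR, $s=-1$ and $\xi=5$. For PURIFY, $s=1$, with $\xi=3$ for the first output and $\xi=7$ for the second.
\end{itemize}
The \textit{reading lane} of a unit of team $r$ is its main lane if $sb_r>0$, and its bypass lane otherwise.

To make two lanes \textit{cross} in an even layer, we identify their nodes in that layer. The common node has two successors, and the lanes share no link. Crossings are made in $k$ phases, which occupy consecutive blocks of even layers.
\begin{itemize}
\item In phase $1$, the reading lane of $(2,u)$ crosses the $j$-th branch of $(1,u)$ in layer $2j$, for $j=1,\dots,w_1$.
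\item In phase $r=2,\dots,k$, the reading lane of each unit of team $r+1$ crosses the main lane of each of its inputs $w_r$ times.
\end{itemize}
Phase $r<k$ needs $w_r$ even layers. A gate has at most two input--output pairs, and different gates involve different lanes in phase $k$. So $2w_k$ even layers suffice for that phase, with no lane in two crossings in one layer. At most $2w_1$ even layers are used in total, so all crossings fit. With uniform $R$, the instance is regular.

For a unit of team $r$, put $w=w_{r-1}$. Its reading lane has $w$ crossings with each input. On the other hand,
\begin{equation}
\label{back}
\begin{gathered}
\text{each of its main routes has at most $2w/\rho$ crossings}\\
\text{with units that have it as an input.}
\end{gathered}
\end{equation}
For $r\ge2$ this follows from $w_r=w_{r-1}/\rho$. For $r=1$ we have $w=\rho$, and a main route has just one such crossing because it uses just one branch.

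\subsubsection{The costs}
The following links are \textit{open} to team $l$: the links of the routes of its own units, the links from all other start nodes to the idle lane, and the links of the idle lane. Every other link costs $M$ for team $l$.

Crossing lanes belong to different teams. So a driver who starts in a unit of her own team has exactly two open paths, the main route and the bypass route. Any other driver has exactly one, along the idle lane.

Open links cost zero, except for one offset in each unit. Put $J_1=w_1$ and $J_r=1$ for $2\le r\le k$, and let
\[
\lambda_r=\frac N{k\nu J_r}\in[N^{19/20},N].
\]
Consider a unit of team $r$ with $d\in\{1,2\}$ inputs. Let $\Gamma$ be the sum of the terms $-\sum_ma_{rm}\log R^{ij}_t$ along its main route, minus the same sum along its bypass route. This number does not depend on the start node, and $|\Gamma|\le\alpha T_0$. Define
\begin{equation}
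\label{offset}
\eta=-\Gamma+s|b_r|w\,(d\log\lambda_{r-1}-\xi G).
\end{equation}
Then $|\eta|\le\alpha T_0+2\alpha w_1H\le B-1$. Take a nonnegative integer within $1$ of $|\eta|$. Charge it to team $r$ on the last link of the main lane or of the bypass lane, so that the travel cost of the main route minus that of the bypass route is within $1$ of $\eta$. The construction takes polynomial time.

From now on, fix a $1$-NE in case (a) and an $H$-WSNE in case (b).

The total tax on any path lies in $[-B,B]$. So an open path costs at most $2B$, and any other path has excess at least $M-3B$. In case (a) this is at least $LNB$, so each of the $LN$ drivers leaves the open links with probability at most $1/(LNB)$. In case (b) it exceeds $H$, so no driver leaves them. In both cases,
\begin{equation}
\label{legal}
\Pr(\text{some driver uses a link not open to her})\le1/B.
\end{equation}

\subsubsection{Signals}
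Divide the start nodes of unit $(r,u)$ into $J_r$ groups: singletons if $r=1$, and a single group otherwise. Let $X_j$ count the drivers of team $r$ who start in group $j$ and follow their main route to the end. Define
\begin{gather*}
Y_{r,u}=\log\lambda_r-\frac1{J_r}\sum_j\ell(X_j),\qquad y_{r,u}=\E Y_{r,u},\\
f_{r,u}=\frac{k\nu}N\sum_j\E X_j\in[0,1].
\end{gather*}
Thus $f_{r,u}$ is the expected load of the main routes, relative to the expected number of drivers of team $r$ who start in the unit. The signal $y_{r,u}$ is large when these routes are nearly empty. Note that $|Y_{r,u}|\le H$.

\begin{lemma}
\label{lem:signal}
For every unit, $y\ge-G$. If $f\le\delta$, then $y\ge10G$. If $f\ge1-\delta$, then $y\le G$.
\end{lemma}
\begin{proof}
Write $\lambda=\lambda_r$. Since $\ell(X)\le\log(1+X)$, Jensen's inequality gives
\[
y\ge-\log(f+1/\lambda)\ge-\log2\ge-G.
\]
Let $f\le\delta$. In case (a), $f+1/\lambda\le10^{-7}+e^{-19}$, so $y\ge10=10G$. In case (b), $y\ge\log\lambda\ge19G$.

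Now let $f\ge1-\delta$. The number $S_j$ of drivers of team $r$ who start in group $j$ is binomial with mean $\lambda$. Chebyshev's inequality gives $\Pr(S_j<3\lambda/4)\le16/\lambda$. The differences $S_j-X_j$ are nonnegative, and their means average to $(1-f)\lambda$. By Markov's inequality, the average over $j$ of $\Pr(S_j-X_j>\lambda/4)$ is at most $4\delta$. Outside these two events, $X_j\ge\lambda/2$. By (\ref{params}),
\[
y\le\log2+H(16/\lambda+4\delta)\le1\le G.
\]
\end{proof}

\subsubsection{Responses}
For a unit with sign $s$ and threshold $\xi$, put
\[
Z=s\Big(\sum_{\text{inputs}}Y-\xi G\Big),\qquad z=\E Z.
\]

\begin{lemma}
\label{lem:response}
For every unit, $z\ge G$ implies $f\le\delta$, and $z\le-G$ implies $f\ge1-\delta$.
\end{lemma}
\begin{proof}
Let the unit belong to team $r$. Fix a driver of that team and a start node of the unit. Given the paths of the other drivers, let $\Delta$ be her total payment on the main route minus her total payment on the bypass route. The variable $Z$ depends only on team $r-1$, so it does not depend on her choice.

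Suppose first that all other drivers follow open paths. Apart from $\Gamma$ and the offset, $\Delta$ has three contributions.

\textit{Crossings with inputs.} At such a node, all drivers of team $r$ take her exit, all drivers of team $r-1$ take the other exit, and no other team is present. The count terms of (\ref{tax}) therefore equal $-b_r\ell(X_j)$, where $X_j$ is the count of the lane or branch being crossed. The $w$ crossings with one input add up to $b_rw(Y-\log\lambda_{r-1})$. By the choice of the reading lane, they contribute $s|b_r|w(Y-\log\lambda_{r-1})$ to $\Delta$.

\textit{Other crossings.} These lie on the main route. By (\ref{back}), they contribute at most $2\alpha Hw/\rho$ in absolute value.

\textit{The start node.} For either exit, each difference $\ell(K^{ij}_{m,0})-\ell(K^i_{m,0})$ lies in $[-H,0]$. The contribution is at most $\alpha H$ in absolute value.

Using (\ref{offset}) and $w\ge\rho$, we obtain
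\[
\big|\Delta-|b_r|wZ\big|\le\frac{2\alpha Hw}\rho+\alpha H+1\le\frac{4\alpha Hw}\rho.
\]
For arbitrary paths of the other drivers, $|\Delta|\le3B$ and $|b_rwZ|\le\alpha w_1(2H+7G)\le B$. So the event in (\ref{legal}) adds at most $4$ to the expected error. By (\ref{params}),
\[
\big|\E\Delta-|b_r|wz\big|\le\frac{5\alpha Hw}\rho\le\frac{\beta wG}2.
\]
Hence the bypass route is better if $z\ge G$, and the main route is better if $z\le-G$. In either case the worse route has excess at least $\beta\rho G/2$. This holds for every driver of team $r$ and every start node of the unit.

In case (b), $\beta\rho G/2\ge5H$. So only the better route is used, and $f$ equals $0$ or $1$ as claimed.

In case (a), every path from the unit other than the better route has excess at least $\min\{\beta\rho/2,LNB\}=\beta\rho/2$. A given driver of team $r$ therefore starts in the unit and fails to follow the better route with probability at most $2/(\beta\rho)$. Summing over the $N$ drivers and multiplying by $k\nu/N$ gives $\delta$.
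\end{proof}

\subsubsection{Decoding}
Set $x_u=1$ if $f_{1,u}\le\delta$, set $x_u=0$ if $f_{1,u}\ge1-\delta$, and set $x_u=\bot$ otherwise. Each $f_{1,u}$ is a sum of polynomially many path probabilities, up to a known factor. So $x$ can be computed from the profile in polynomial time.

Apply Lemmas~\ref{lem:signal} and~\ref{lem:response} alternately to the units $(1,u),\dots,(k,u)$. This gives
\[
x_u=1\ \Rightarrow\ y_{k,u}\ge10G,\qquad x_u=0\ \Rightarrow\ y_{k,u}\le G.
\]
Also $y_{k,u}\ge-G$ for all $u$. For a unit $(1,v)$, Lemma~\ref{lem:response} says that $z\ge G$ forces $x_v=1$ and $z\le-G$ forces $x_v=0$.

For a NOT or NOR gate, the output has $z=5G-\sum_uy_{k,u}$. If all inputs are $0$, then $z\ge3G$ and the output is $1$. If some input is $1$, then $z\le-4G$ and the output is $0$.

For a PURIFY gate with input $u$, the two outputs have $z=y_{k,u}-3G$ and $z=y_{k,u}-7G$. If $x_u\in\{0,1\}$, both outputs equal $x_u$. Whatever $x_u$ is, the first output is $1$ if $y_{k,u}\ge5G$, and the second output is $0$ otherwise.

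Thus $x$ solves the circuit. In case (a) we have $T=T_0$, and all costs are integers at most $M=O(NT\log N)$. This proves (a).

\subsubsection{Bounded costs}
In case (b), replace every link between two layers by a path of $M$ links, each carrying a share $1/M$ of its cost. All costs now lie in $[0,1]$; the unused loops are given cost zero. The new nodes have one successor, so they add neither choices nor taxes, and the equilibria are unchanged.

The horizon becomes $T=T_0M\le6\alpha T_0^2H$. In this case $T_0$ depends only on $A$, and we set $c=1/(6\alpha T_0^2)$. Then $cT\le H$. So $N\ge e^{cT}$, and every $cT$-WSNE is an $H$-WSNE. This proves (b). \hfill$\blacksquare$

\medskip
Part (b) does not depend on the exact truncation in (\ref{tax}). Suppose that, for $K\ge1$, $\log(0/K)$ is assigned any value $-h(K)$ with $\log K\le h(K)\le\log N$. Put $h(0)=0$, and use $h$ in place of $\ell$ in the definition of $Y$. In Lemma~\ref{lem:signal}, we have $y\ge\log\lambda-H\ge-G$, and $f=0$ gives $y=\log\lambda$. The last claim of that lemma follows from $h\ge\ell$. The rest of the proof is unchanged.

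\end{document}
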